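# The Measure of Pareto Optima from Small Subsets

Claude

*Autonomous unpublished manuscript*

## Exact and Approximate Determination of the Hypervolume

**Abstract.** This article asks how much of the hypervolume of a finite point set is fixed by the hypervolumes of its subsets of at most $k$ points. With $n$ objectives, these values always determine the hypervolume if and only if $n<\binom{k+1}{\lfloor (k+1)/2\rfloor}$. When this condition fails and $k\ge2$, the worst-case factor left undetermined is $\exp(n\,2^{-\Theta(k)})$. Consequently, subsets of size $\Theta(\log(1/\varepsilon))$ are necessary and sufficient to fix the $n$th root of the hypervolume within a factor $1+\varepsilon$, uniformly over all numbers of points and objectives. The results hold for arbitrary positive real coordinates, Lebesgue measure and exactly known subset values. They concern the information in these values rather than computing time.

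## 1 Introduction

This article studies the set function $F$ that assigns to a finite set of objective vectors the volume of the region they dominate. Fleischer [1] showed that, in a discrete problem, the maximizers of $F$ recover the Pareto optima. Before presenting his algorithm LebMeasure, he set aside the inclusion–exclusion formula because it involves the intersections of all subfamilies. A question remains: *which of those intersections carry information?*

His worked example already shows that pairs are not enough. Maximize three objectives, with the origin as reference point. The three vectors spawned in the first step of that example form the set $Q$ below, and replacing one of them gives $P$:

$$Q=\{(1,2,2),(2,1,2),(2,2,1)\},\qquad P=\{(4,1,1),(2,1,2),(2,2,1)\}.$$

In both sets, every point has hypervolume 4 and every pair has hypervolume 6. Yet $F(Q)=7$ and $F(P)=8$.

Let $R(n,k)$ be the supremum of $F(P)/F(Q)$ over labeled point sets with $n$ objectives whose corresponding subsets of at most $k$ points have equal hypervolumes. The number of points is unrestricted. Put

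$$w_k=\binom{k+1}{\lfloor (k+1)/2\rfloor}.$$

We prove the following:

1. $R(n,k)=1$ if and only if $n<w_k$. Thus triples suffice for up to five objectives, and quadruples for up to nine.
2. If $k\ge2$ and $n\ge w_k$, then $\ln R(n,k)$ lies between $n4^{-k}/6$ and $Cn2^{-ck}$, for absolute constants $C,c>0$.

The upper bound in Point 2 is the main result. In it, $k$ does not have to grow with either the number of points or the number of objectives. The constant $c$ that we obtain is small, so the two bounds match only up to the constant in the exponent of $2^{-k}$.

Section 2 reviews related work, and Section 3 encodes a point set as a measure on chains of sets. Sections 4 and 5 treat exact and approximate determination. Section 6 lists open questions. The proofs are in the appendices.

## 2 Background

### 2.1 Inclusion–Exclusion for Arbitrary Sets

Linial and Nisan [2] considered two families of $m$ sets whose intersections of at most $k$ members have equal measures. For $k=O(\sqrt m)$, the worst-case ratio between the measures of the two unions is $\Theta(m/k^2)$. Kahn, Linial and Samorodnitsky [3] sharpened the bounds for larger $k$.

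Dominated boxes behave no better if the number of objectives is unrestricted. Take families $(A_i)$ and $(B_i)$ as above in a finite measure space, scaled so that their unions have measures $t$ and $1$. Use one objective for each atom, and give point $i$ the coordinate $e^a$ if its set contains that atom, of mass $a$, and the coordinate $1$ otherwise. The two resulting families of boxes have equal intersection volumes up to order $k$. The first union has volume at least $1+t$, and the second has volume at most $e$. Any improvement on the Linial–Nisan order must therefore use the number of objectives.

A different line of work shortens the inclusion–exclusion formula for a known family [4, 5]. There the intersection pattern is available in advance. Here only volumes are given.

### 2.2 Boxes and Boolean Formulas

For a fixed $n$, one bound is immediate. An intersection of dominated boxes equals the intersection of at most $n$ of them. Its volume is the least volume among such subfamilies, so $R(n,n)=1$.

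The closest earlier result is in [3]. The number of satisfying assignments of a DNF formula on $n$ variables is determined by the corresponding numbers for all sets of at most $\log_2 n+1$ terms. Amano *et al.* [6] give a version in terms of clause width. Points with coordinates in $\{1,2\}$ correspond to monotone formulas [7], so these results cover two-valued objectives.

A real-valued objective, however, can take as many values as there are points. Theorem 1 combines the parity argument behind [3] with the chain structure of the objectives, and finds the exact threshold in this setting. Theorem 2 describes what happens when fewer orders are known than that threshold requires.

The running time of hypervolume computation is a separate matter. While [8] showed that LebMeasure takes time exponential in the number of objectives, and exact computation is #P-hard [7]. See [9] for a recent account.

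## 3 Mathematical Preliminaries and Definitions

All objectives are maximized, the reference point is the origin, and $\mu$ is Lebesgue measure. Write $[m]=\{1,\dots,m\}$.

**Definition 1.** A *configuration* is a list $P=(p_1,\dots,p_m)$ of points in $(0,\infty)^n$. Its sublist indexed by $A\subseteq[m]$ is $P_A$. With $D_p=\prod_j(0,p_j]$, its *hypervolume* is $F(P)=\mu(\bigcup_iD_{p_i})$. For nonempty $A$, let

$$I_P(A)=\prod_{j=1}^n\min_{i\in A}p_{ij},\qquad J_P(A)=\prod_{j=1}^n\max_{i\in A}p_{ij}.$$

These are the volumes of the intersection and of the bounding box of the boxes indexed by $A$.

**Definition 2.** Two configurations of $m$ points with $n$ objectives *agree to order $k$*, written $P\sim_kQ$, if $F(P_A)=F(Q_A)$ whenever $1\le|A|\le k$. The number $R(n,k)$ is the supremum of $F(P)/F(Q)$ over all such pairs and all $m$.

By inclusion–exclusion and induction on $|A|$, it is equivalent to require $I_P(A)=I_Q(A)$ for the same sets $A$.

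**Definition 3.** Fix $L$ with $|\ln p_{ij}|\le L$ for all $i,j$. The *level sets* of $P$ are

$$U_j(t)=\{i:\ln p_{ij}\ge t\},\qquad -L\le t\le L.$$

The *level measure* $\nu_P$ gives each $U\subseteq[m]$ the mass

$$\nu_P(U)=\sum_{j=1}^n\operatorname{length}\{t\in[-L,L]:U_j(t)=U\}.$$

A *chain* is a family of nested sets. The measure $\nu_P$ has total mass $2nL$ and is supported on $n$ chains, one for each objective. Configurations being compared always use the same $L$.

We identify a set $U$ with its indicator vector $(x_1,\dots,x_m)$, and *polynomials* are polynomials in these variables. A *subcube of codimension $s$* is obtained by fixing $s$ variables. An *up-set* is a family closed under taking supersets. A function $G$ is *increasing* if $U\subseteq W$ implies $G(U)\le G(W)$. For a signed measure $\sigma$, we write $\sigma(G)=\sum_UG(U)\sigma(U)$.

**Lemma 1.** *For nonempty $A$,*

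$$\ln I_P(A)=-nL+\nu_P\{U:U\supseteq A\},\qquad \ln J_P(A)=-nL+\nu_P\{U:U\cap A\ne\emptyset\}.$$

*Hence $P\sim_kQ$ if and only if $\nu_P-\nu_Q$ annihilates all polynomials of degree at most $k$.*

*Proof.* See A.1.

## 4 Determining the Hypervolume Exactly

The first step is to construct configurations that small subsets cannot distinguish.

**Lemma 2.** *We have $R(n,1)=\infty$ for $n\ge2$. If $k\ge2$ and $n\ge w_k$, then $\ln R(n,k)\ge n4^{-k}/6$. Both statements hold even when each configuration must consist of distinct, mutually non-dominated points.*

*Proof.* See A.2.

The construction uses the fewest objectives possible.

**Theorem 1.** *For all $n,k\ge1$, we have $R(n,k)=1$ if and only if $n<w_k$. In that case, $P\sim_kQ$ implies $F(P_A)=F(Q_A)$ for every nonempty $A$.*

*Proof.* See B.1.

The least sufficient subset size is therefore $\log_2n+\frac12\log_2\log_2n+O(1)$. Table 1 lists the first values.

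**Table 1.** Least subset size that always determines the hypervolume.

| Objectives $n$ | 1 | 2 | 3–5 | 6–9 | 10–19 | 20–34 | 35–69 | 70–125 |
|---|---|---|---|---|---|---|---|---|
| Subset size $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |

## 5 Determining the Hypervolume Approximately

Pairs already give a bound independent of $m$. The estimate below is the classical second-moment lower bound for a union [10]. Its converse follows the usual maximal-inequality argument for capacities (see [11]).

**Lemma 3.** *Let*

$$E(P)=\max_{y\ge0}\Big(2\sum_iy_iI_P(\{i\})-\sum_{i,i'}y_iy_{i'}I_P(\{i,i'\})\Big).$$

*Then $E(P)\le F(P)\le4^nE(P)$. In particular, $R(n,k)\le4^n$ for $k\ge2$.*

*Proof.* See A.3.

We must replace the base 4 by one that tends to 1 exponentially fast in $k$. The plan is to find many points on which each level set is strongly correlated with only a few objectives. A low-degree polynomial then isolates those objectives, and a quantitative analogue of Theorem 1 applies to them.

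Two tools are needed first. One says that bounding boxes control the hypervolume. It is proved by interpolation, in the manner of Slepian's Gaussian comparison [12].

**Lemma 4.** *If $J_P(A)\le e^\Delta J_Q(A)$ for every nonempty $A$, then $F(P)\le e^\Delta F(Q)$.*

*Proof.* See A.4.

The other is the quantitative analogue of Theorem 1. The first half of its proof is a form of the partial identification argument of Wigderson and Yehudayoff [13]. The second half extends it to chains of any length.

**Lemma 5.** *Let $\tau$ be a signed measure supported on at most $N$ chains, and let $s$ be an integer with $N(N^2+1)\le2^s$. Suppose that $|\tau(\mathcal C)|\le\eta$ for every subcube $\mathcal C$ of codimension at most $s$. Then $|\tau(\mathcal U)|\le2^{s(s+3)/2}\eta$ for every up-set $\mathcal U$.*

*Proof.* See A.5.

For the remaining lemmas, fix an integer $\ell\ge10$ and put

$$K=2^\ell,\qquad\theta=\frac{\ln K}{K}.$$

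Note that $3/K\le\theta$. The next two lemmas let us round coordinates and restrict their range. The second uses a shifted logarithmic grid, a device applied to hypervolume subset selection in [14].

**Lemma 6.** *(a) At most $e^{2\theta n}$ vectors $v\in\mathbb Z^n$ satisfy $\|v\|_1\le n/K$.*

*(b) If $\sum_j|\ln p_{ij}-\ln p'_{ij}|\le n/K^2$ for every $i$, then $F(P)\le e^{3\theta n}F(P')$.*

*Proof.* See A.6.

**Lemma 7.** *For any configuration $Q$, the set $[m]$ can be partitioned into classes $C$ such that $|\ln q_{ij}-\ln q_{i'j}|\le K$ within each class, for every $j$, and*

$$\sum_CF(Q_C)\le e^{2\theta n}F(Q).$$

*Proof.* See A.7.

For a probability distribution $\rho$ on $[m]$, define

$$\operatorname{cov}_\rho(U,W)=\rho(U\cap W)-\rho(U)\rho(W).$$

Conditioning reduces correlations. The following is a variant of the principle used in correlation rounding [15].

**Lemma 8.** *Let $\pi$ be a probability distribution on $[m]$, and let $\lambda$ be a nonnegative measure on the subsets of $[m]$ with total mass at most $K^3n$. There is a set $S$ with $\pi(S)\ge e^{-n/K}$ such that $\rho=\pi(\cdot\mid S)$ satisfies*

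$$\int\operatorname{cov}_\rho(U,W)^2\,d\lambda(U)\le K^4\quad\text{for every }W\subseteq[m].\tag{1}$$

*Proof.* See A.8.

The central lemma passes from polynomials of degree $O(\log K)$ to all increasing functions.

**Lemma 9.** *Let $\lambda$ be a nonnegative measure of total mass at most $K^3n$, supported on $2n$ chains, and let $\rho$ satisfy (1). Let $\sigma$ be a signed measure with $|\sigma|\le\lambda$ that annihilates all polynomials of degree at most $5000\ell$. Put*

$$M=\{U:K^{-6}\le\rho(U)\le1-K^{-6}\}.$$

*Then $|\sigma(1_MG)|\le n/K$ for every increasing function $G$ with values in $[0,1]$.*

*Proof.* See A.9.

**Theorem 2.** *There are absolute constants $C,c>0$ such that, for all $k\ge2$ and $n\ge w_k$,*

$$\tfrac16\,n\,4^{-k}\ \le\ \ln R(n,k)\ \le\ C\,n\,2^{-ck}.$$

*One may take $c=1/6000$.*

*Proof.* See B.2.

**Corollary to Theorem 2.** *As $\varepsilon\to0$, the least $k$ such that $R(n,k)^{1/n}\le1+\varepsilon$ for every $n$ is $\Theta(\log(1/\varepsilon))$.*

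*Proof.* By Theorems 1 and 2, $\sup_n n^{-1}\ln R(n,k)$ lies between $4^{-k}/6$ and $C2^{-ck}$ for $k\ge2$. ∎

## 6 Future Research and Conclusion

Subsets of logarithmic size in the number of objectives determine the hypervolume exactly. Below that size, but from pairs onward, the worst-case logarithmic uncertainty is proportional to the number of objectives and decays exponentially with the subset size.

This also limits indicators built only from single and pairwise intersection volumes. Taking products of the example in Section 1 gives two non-dominated sets that no such indicator can distinguish, although their hypervolumes differ by the factor $(8/7)^{\lfloor n/3\rfloor}$.

Three questions remain. First, what is the correct constant in the exponent of Theorem 2? Our upper bound improves on Lemma 3 only for very large $k$, and we have not optimized it. Second, can the hypervolume be estimated efficiently from the subset values, with the accuracy of Theorem 2? Any configuration consistent with those values gives such an estimate, but we do not show how to find one quickly. Third, how does the answer change when the values are noisy?

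# A Proofs of Lemmas

## A.1 Proof of Lemma 1

The levels $t\in[-L,L]$ with $A\subseteq U_j(t)$ have total length $L+\min_{i\in A}\ln p_{ij}$. Those with $A\cap U_j(t)\ne\emptyset$ have total length $L+\max_{i\in A}\ln p_{ij}$. Summing over $j$ gives both identities.

The indicator of $U\supseteq A$ is the monomial $\prod_{i\in A}x_i$. Constants are annihilated because the two level measures have equal total mass. This proves the last statement. ∎

## A.2 Proof of Lemma 2

For $t>1$, consider the points $(t^i,t^{-i})$, $i\in[m]$. Each has hypervolume 1, and together they have hypervolume $1+(m-1)(1-1/t)$. This ranges over $(1,m)$, so $R(2,1)=\infty$. Additional objectives can be set equal to 1.

Now let $k\ge2$, $m=k+1$ and $\beta=2^{-k}$. The subsets of $[m]$ can be partitioned into $w_k$ chains $\mathcal C_1,\dots,\mathcal C_{w_k}$ [16]. Define

$$p_{ij}=\exp\big(-\beta\,\#\{U\in\mathcal C_j:|U|\text{ odd},\ i\notin U\}\big),$$

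and define $q_{ij}$ in the same way with even sets.

The members of a chain that omit $i$ form an initial segment of it, and initial segments are nested. Since there are $2^k$ odd sets in all,

$$I_P(A)=\exp\big(-\beta\,\#\{U\text{ odd}:A\not\subseteq U\}\big)=\exp\big(-1+\beta\,\#\{U\text{ odd}:A\subseteq U\}\big).$$

The same holds for $Q$ with even sets. A proper subset $A$ has $2^{k-|A|}$ supersets of each parity, so $P\sim_kQ$. Single boxes have volume $e^{-1/2}$ and pairwise intersections have volume $e^{-3/4}$. Hence no box contains another.

For $A=[m]$, the two intersection volumes are $e^{-1}$ and $e^{-1+\beta}$, in some order. Inclusion–exclusion gives $|F(P)-F(Q)|\ge\beta/e$. Both hypervolumes are at most 1, so the logarithm of the larger divided by the smaller is at least $\beta/e$.

Take the Cartesian product of $\lfloor n/w_k\rfloor$ copies of each configuration, and set the remaining objectives to 1. Hypervolumes and intersection volumes multiply. Products preserve non-domination. They also preserve agreement to order $k$, since $k$ points project to at most $k$ points in each factor. Using $w_k\le2^k$,

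$$\ln R(n,k)\ge\Big\lfloor\frac n{w_k}\Big\rfloor\frac{2^{-k}}e\ge\frac{n4^{-k}}{2e}\ge\frac{n4^{-k}}6.\qquad∎$$

## A.3 Proof of Lemma 3

Put $f=\sum_iy_i1_{D_{p_i}}$. The expression being maximized is $\int(2f-f^2)$. This is at most $F(P)$, because $2f-f^2\le1$ and $f$ vanishes outside the dominated region.

The maximum exists because $\int f^2\ge\sum_iy_i^2I_P(\{i\})$. At a maximizer, the first-order conditions say that the average of $f$ over $D_{p_i}$ is at least 1, with equality when $y_i>0$. It follows that $\int f=\int f^2=E(P)$.

Let $\tilde f(z)$ be the average of $f$ over $D_z$. Since $f$ is nonincreasing in each coordinate, so is $\tilde f$. Hence $\tilde f\ge1$ throughout the dominated region. Hardy's inequality [17] states that, for $g\ge0$,

$$\int_0^\infty\Big(\frac1z\int_0^zg\Big)^2dz\le4\int_0^\infty g^2.$$

Applying it in each coordinate gives $F(P)\le\int\tilde f^{\,2}\le4^nE(P)$. Finally, $P\sim_2Q$ implies $E(P)=E(Q)$. ∎

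## A.4 Proof of Lemma 4

Given a nonnegative measure $\nu$, select each set $U$ independently with probability $1-e^{-\nu(U)}$. Let $Z$ be the intersection of the selected sets, with $Z=[m]$ if none is selected. Put $H(\nu)=\Pr[Z\ne\emptyset]$. We claim that

$$F(P)=e^{nL}H(\nu_P).\tag{2}$$

For each objective $j$, take an independent unit-rate Poisson process on $(-\infty,L]$, and let $t_j$ be its largest point. Then $z=(e^{t_1},\dots,e^{t_n})$ is uniform in $(0,e^L]^n$. Select $U_j(t)$ for every point $t\ge-L$ of process $j$. Each set $U$ is selected independently with probability $1-e^{-\nu_P(U)}$, and $Z=\{i:z\in D_{p_i}\}$. This proves (2).

Increasing $\nu(U)$ by $\beta$ amounts to intersecting $Z$ with $U$ with independent probability $1-e^{-\beta}$. Therefore

$$\frac{\partial H}{\partial\nu(U)}=-\Pr[Z\ne\emptyset,\ Z\cap U=\emptyset].$$

Let $\sigma=\nu_P-\nu_Q$ and $\nu_t=\nu_Q+t\sigma$ for $0\le t\le1$. Since $\sigma$ has total mass zero,

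$$\frac d{dt}H(\nu_t)=\mathbb E\big[1_{Z\ne\emptyset}\,\sigma\{U:U\cap Z\ne\emptyset\}\big].$$

For nonempty $Z$, Lemma 1 identifies the last factor as $\ln(J_P(Z)/J_Q(Z))$, which is at most $\Delta$. So the derivative is at most $\Delta H(\nu_t)$. Integrating and using (2) gives the result. ∎

## A.5 Proof of Lemma 5

We first prove a statement about atoms: *if a signed measure has at most $2^s$ support points and satisfies the subcube hypothesis, then each atom has absolute mass at most $2^{s(s+1)/2}\eta$.*

For $s=0$ this follows by taking the whole cube. Let $s\ge1$. Suppose that a support point lies in a half-cube $\{x_i=b\}$ containing at most $2^{s-1}$ support points. The restriction to that half-cube satisfies the hypothesis with $s-1$. By induction, this point has absolute mass at most $2^{s(s-1)/2}\eta$.

At most one support point lies in no such half-cube. Indeed, two such points would differ in some variable, and the two resulting half-cubes would contain more than $2^s$ support points together. The total mass is at most $\eta$ in absolute value, so the exceptional point has absolute mass at most

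$$\eta+(2^s-1)2^{s(s-1)/2}\eta\le2^{s(s+1)/2}\eta.$$

This proves the statement.

Now fix an up-set $\mathcal U$. On chain $j$, let $A_j$ be the smallest member in $\mathcal U$ and $B_j$ the largest member outside it, when these exist. We have $A_j\not\subseteq B_{j'}$ for all $j,j'$. Choose one index from each difference $A_j\setminus B_{j'}$, obtaining a set $T$ of at most $N^2$ indices.

If $U\in\mathcal U$ lies on chain $j$ and $W\notin\mathcal U$ lies on chain $j'$, then $U\supseteq A_j$ and $W\subseteq B_{j'}$. Thus $U\cap T\ne W\cap T$. It follows that $\tau(\mathcal U)$ is a sum of atoms of the image of $\tau$ under $U\mapsto U\cap T$.

Each chain has at most $N^2+1$ images. The image measure therefore has at most $2^s$ support points, and it inherits the subcube hypothesis. Summing the bound on its atoms proves the lemma. ∎

## A.6 Proof of Lemma 6

(a) We have

$$\sum_{v\in\mathbb Z^n}K^{-\|v\|_1}=\Big(\frac{K+1}{K-1}\Big)^n\le e^{3n/K}\le e^{\theta n}.$$

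Each vector being counted contributes at least $e^{-\theta n}$.

(b) For point $i$, put $v_j=\lfloor K|\ln p_{ij}-\ln p'_{ij}|\rfloor$. Then $\|v\|_1\le n/K$ and $p_{ij}\le e^{(v_j+1)/K}p'_{ij}$. The points sharing a vector $v$ thus dominate a region inside one coordinatewise dilation of the region dominated by $P'$. This dilation multiplies volume by at most $e^{2n/K}\le e^{\theta n}$. Sum over $v$ using (a). ∎

## A.7 Proof of Lemma 7

Partition logarithmic objective space by a grid of side $K$ with a uniformly random shift. The classes are the index sets of the points in each cell.

Consider a class $C$ in the cell $\prod_j[a_j,a_j+K)$. Every nonempty fiber of its dominated region in direction $j$ is an interval $(0,y]$ with $y\ge e^{a_j}$. Delete the part with $z_j<e^{a_j}/K$, successively for $j=1,\dots,n$. Earlier deletions either remove a fiber in direction $j$ entirely or leave it intact. Each deletion therefore keeps at least a fraction $1-1/K$ of the volume.

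What remains is dominated by $Q$ and lies in the enlarged cell

$$\{z:a_j-\ln K\le\ln z_j<a_j+K\text{ for all }j\}.$$

A fixed $z$ lies in $(1+\theta)^n$ enlarged cells in expectation. For some shift, therefore,

$$\sum_CF(Q_C)\le\Big(\frac{1+\theta}{1-1/K}\Big)^nF(Q)\le e^{2\theta n}F(Q).\qquad∎$$

## A.8 Proof of Lemma 8

Among the sets with $\pi(S)>0$, choose one that maximizes

$$\Phi(S)=\ln\pi(S)+K^{-4}\int\pi(U\mid S)^2\,d\lambda(U).$$

Since $\Phi(S)\ge\Phi([m])\ge0$ and the integral is at most $K^3n$, we obtain $\ln\pi(S)\ge-n/K$.

Fix $W$ and let $w=\rho(W)$. If $w\in\{0,1\}$, all covariances with $W$ vanish. Otherwise, with $W^c=[m]\setminus W$,

$$w\,\rho(U\mid W)^2+(1-w)\,\rho(U\mid W^c)^2=\rho(U)^2+\frac{\operatorname{cov}_\rho(U,W)^2}{w(1-w)}.$$

Maximality gives $w\Phi(S\cap W)+(1-w)\Phi(S\setminus W)\le\Phi(S)$. Substituting the identity yields

$$K^{-4}\int\frac{\operatorname{cov}_\rho(U,W)^2}{w(1-w)}\,d\lambda(U)\le-w\ln w-(1-w)\ln(1-w)\le\ln2.$$

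This implies (1). ∎

## A.9 Proof of Lemma 9

We may take the $2n$ chains to be disjoint. Use the pseudometric $d(U,W)=\rho(U\triangle W)$.

Divide $[0,1]$ into $K^8$ equal intervals, and cut each chain into *blocks* according to the interval containing $\rho(U)$. There are at most $2nK^8$ nonempty blocks. Each has diameter at most $K^{-8}$, since its members are nested. Choose a representative $W_b$ of each block $b$.

**Step 1: Most sets are correlated with few chains.** For $U\in M$, define

$$g_U(W)=\rho(W\mid U)-\rho(W\mid U^c)=\frac{\operatorname{cov}_\rho(U,W)}{\rho(U)(1-\rho(U))}.$$

As a function of $W$, this is a polynomial of degree one. It satisfies $|g_U|\le1$ and $g_U(U)=1$, and it is $K^6$-Lipschitz for $d$. Since $\rho(U)(1-\rho(U))\ge K^{-6}/2$, (1) gives

$$\int_Mg_U(W)^2\,d\lambda(U)\le4K^{16}\le K^{17}\quad\text{for every }W.\tag{3}$$

Call a chain *near* $U$ if it contains a set $W$ with $|g_U(W)|>1/K$. Let $N(U)$ count the near chains, and put $V(U)=\int g_U(W)^2\,d\lambda(W)$.

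The function $g_U$ varies by at most $K^{-2}$ on a block. Each near chain therefore contains a representative with $|g_U(W_b)|\ge1/(2K)$, and so

$$N(U)\le4K^2\sum_bg_U(W_b)^2.$$

Integrating and using (3),

$$\int_MN\,d\lambda\le8K^{27}n\le K^{28}n,\qquad\int_MV\,d\lambda\le K^{20}n.$$

Call $U\in M$ *good* if $N(U)\le K^{30}$ and $V(U)\le K^{30}$. By Markov's inequality,

$$\lambda\{U\in M:U\text{ is not good}\}\le2n/K^2.\tag{4}$$

**Step 2: A local estimate.** Put $s=91\ell$ and $r=50s$, so that $r+s\le5000\ell$. For a good set $U$, let $\tau_U$ be the signed measure $g_U^r\sigma$. It vanishes on every subcube of codimension at most $s$, since the indicator of such a subcube has degree at most $s$.

The part of $\tau_U$ on chains that are not near $U$ has total variation at most

$$K^{-(r-2)}V(U)\le K^{32-r}=:\eta.$$

The remaining part thus has absolute mass at most $\eta$ on each such subcube. It is supported on at most $K^{30}$ chains, and $K^{30}(K^{60}+1)\le K^{91}=2^s$. Apply Lemma 5 to this part and add back the other. For every up-set $\mathcal U$,

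$$|\tau_U(\mathcal U)|\le2\cdot2^{s(s+3)/2}\eta\le K^{1+91(s+3)/2+32-50s}\le K^{-20},$$

where the last inequality uses $s\ge910$. The superlevel sets of an increasing function are up-sets. Integrating over the levels gives

$$|\tau_U(f)|\le BK^{-20}\quad\text{for every increasing }f\text{ with values in }[0,B].\tag{5}$$

**Step 3: Joining the local estimates.** From each block that contains a good set, choose one. Call these sets $U_1,\dots,U_t$, where $t\le2nK^8$. Define

$$\psi_a(W)=\min\{1,\max\{0,\,2-K^8d(W,U_a)\}\},\qquad\phi_a=\max_{a'\le a}\psi_{a'}-\max_{a'<a}\psi_{a'},$$

with an empty maximum equal to zero. Then $0\le\phi_a\le\psi_a$, and $\phi_a$ is $2K^8$-Lipschitz. The sum $\sum_a\phi_a=\max_a\psi_a$ takes values in $[0,1]$ and equals 1 at every good set on the chains.

Write $g_a=g_{U_a}$. Where $\phi_a>0$, we have $g_a\ge1-2K^{-2}$. Since $4r\le K^2$ for $\ell\ge10$, it follows that $g_a^r\ge1/2$ there. Thus

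$$\phi_a=h_ag_a^r,\qquad\text{where }h_a=\frac{\phi_a}{\max\{g_a^r,1/2\}}.$$

The function $h_a$ takes values in $[0,2]$. Its Lipschitz constant is at most $4K^8+4rK^6\le K^9$.

For $W\subseteq W'$, we have $d(W,W')=\rho(W')-\rho(W)$. Hence $h_a+K^9\rho$ is increasing. Now write

$$h_a=(h_a+K^9\rho)-K^9\rho,\qquad1_M=1_{\{\rho\ge K^{-6}\}}-1_{\{\rho>1-K^{-6}\}}.$$

Products of nonnegative increasing functions are increasing. So $h_a1_MG$ is a signed sum of four increasing functions with values in $[0,2K^9]$. By (5),

$$|\sigma(\phi_a1_MG)|=|\tau_{U_a}(h_a1_MG)|\le8K^{-11}.$$

On the chains, the remainder $(1-\sum_a\phi_a)1_MG$ vanishes except at sets in $M$ that are not good. Summing over $a$ and using (4),

$$|\sigma(1_MG)|\le16n/K^3+2n/K^2\le n/K.\qquad∎$$

# B Proofs of Theorems

## B.1 Proof of Theorem 1

If $n\ge w_k$, then Lemma 2 gives $R(n,k)>1$. Suppose that $n<w_k$ and $P\sim_kQ$, and put $\sigma=\nu_P-\nu_Q$.

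Assume that $\alpha:=\sigma\{U:U\supseteq T\}\ne0$ for some $T$, and choose such a $T$ minimal under inclusion. By Lemma 1, $|T|\ge k+1$. For $B\subseteq T$, inclusion–exclusion and minimality give

$$\sigma\{U:U\cap T=B\}=\sum_{B\subseteq A\subseteq T}(-1)^{|A\setminus B|}\sigma\{U:U\supseteq A\}=(-1)^{|T\setminus B|}\alpha.$$

All sets $B$ of size $\lfloor|T|/2\rfloor$ therefore receive nonzero mass of the same sign. If that sign is positive, each of them is the intersection of $T$ with a level set of $P$. If it is negative, the same holds for $Q$.

The level sets of one objective yield at most one such $B$, since they are nested. Hence

$$n\ge\binom{|T|}{\lfloor|T|/2\rfloor}\ge w_k,$$

a contradiction. Lemma 1 now gives $I_P(A)=I_Q(A)$ for every nonempty $A$. By inclusion–exclusion, all subset hypervolumes agree. ∎

## B.2 Proof of Theorem 2

The lower bound is Lemma 2. For the upper bound, we show that

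$$\ln R(n,k)\le12\,\theta n\quad\text{whenever }\ell\ge10\text{ and }k\ge5000\ell.\tag{6}$$

For $k\ge50000$, taking $\ell=\lfloor k/5000\rfloor$ then gives $\ln R(n,k)=O(nk2^{-k/5000})=O(n2^{-k/6000})$. The finitely many smaller values of $k\ge2$ are covered by Lemma 3, after enlarging $C$.

To prove (6), let $P\sim_kQ$.

**Case 1: Bounded coordinates.** Suppose that all $|\ln p_{ij}|$ and $|\ln q_{ij}|$ are at most $L=2K^2$. Put $\sigma=\nu_P-\nu_Q$ and $\lambda=\nu_P+\nu_Q$. Then $\lambda$ is supported on $2n$ chains and has total mass $8K^2n\le K^3n$.

Give each point the share of the volume that LebMeasure would remove with it:

$$\pi(i)=\mu\Big(D_{p_i}\setminus\bigcup_{i'>i}D_{p_{i'}}\Big)\Big/F(P).$$

These regions partition the dominated region. So $\pi$ is a probability distribution, and

$$F(P_A)\ge\pi(A)F(P)\quad\text{for every nonempty }A.\tag{7}$$

Obtain $S$ and $\rho$ from Lemma 8, and define $M$ as in Lemma 9.

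Round the sets outside $M$ as follows:

$$\overline U=\begin{cases}\emptyset,&\rho(U)<K^{-6},\\ U,&U\in M,\\ {[m]},&\rho(U)>1-K^{-6}.\end{cases}$$

This map preserves inclusion. Define a configuration $\overline P$ by

$$\ln\overline p_{ij}=-L+\operatorname{length}\{t\in[-L,L]:i\in\overline{U_j(t)}\},$$

and define $\overline Q$ in the same way from the level sets of $Q$.

In either configuration, point $i$ moves by at most $\xi_i=\lambda\{U:i\in U\triangle\overline U\}$ in the $\ell_1$ distance between logarithms. Moreover,

$$\sum_i\rho(i)\xi_i=\int\rho(U\triangle\overline U)\,d\lambda(U)\le n/K^3.$$

Let $S'=\{i\in S:\xi_i\le n/K^2\}$. Markov's inequality gives $\rho(S')\ge1-1/K$, so

$$\pi(S')\ge(1-1/K)e^{-n/K}\ge e^{-\theta n}.\tag{8}$$

For nonempty $A$, let $G_A(U)$ be the indicator of $\overline U\cap A\ne\emptyset$. This function is increasing. As in Lemma 1,

$$\ln J_{\overline P}(A)-\ln J_{\overline Q}(A)=\sigma(G_A).$$

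The function $U\mapsto\rho(U)$ is increasing and has degree one, so $\sigma(\rho)=0$. Outside $M$, we have $|G_A-\rho|\le K^{-6}$. Applying Lemma 9 to both $G_A$ and $\rho$,

$$|\sigma(G_A)|=|\sigma(G_A-\rho)|\le\frac{2n}K+\frac n{K^3}\le\theta n.$$

Lemma 4 therefore gives $F(\overline P_{S'})\le e^{\theta n}F(\overline Q_{S'})$. Combining this with (7), (8) and two applications of Lemma 6(b),

$$F(P)\le e^{\theta n}F(P_{S'})\le e^{4\theta n}F(\overline P_{S'})\le e^{5\theta n}F(\overline Q_{S'})\le e^{8\theta n}F(Q).$$

**Case 2: Arbitrary coordinates.** Apply Lemma 7 to $Q$, and fix a class $C$ and an index $i_0\in C$. The identity

$$\sum_j|\ln p_{ij}-\ln p_{i_0j}|=\ln\frac{I_P(\{i\})\,I_P(\{i_0\})}{I_P(\{i,i_0\})^2}$$

shows that $P$ and $Q$ have the same logarithmic $\ell_1$ distances. For $i\in C$, this sum is therefore at most $Kn$.

Assign to $i$ the integer vector obtained by rounding each entry $(\ln p_{ij}-\ln p_{i_0j})/K^2$ toward zero. This vector has $\ell_1$ norm at most $n/K$. By Lemma 6(a), these vectors split $C$ into at most $e^{2\theta n}$ groups. Within a group $B$, the logarithms of each coordinate differ by at most $2K^2$, in both $P$ and $Q$.

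Choose $i_1\in B$. Divide $P_B$ coordinatewise by $p_{i_1}$, and $Q_B$ by $q_{i_1}$. Since $I_P(\{i_1\})=I_Q(\{i_1\})$, all volumes in both configurations are divided by the same number. The rescaled configurations agree to order $k$ and fall under Case 1. Hence

$$F(P_B)\le e^{8\theta n}F(Q_B)\le e^{8\theta n}F(Q_C).$$

Summing over groups and classes, and using Lemma 7,

$$F(P)\le e^{10\theta n}\sum_CF(Q_C)\le e^{12\theta n}F(Q).$$

This proves (6) and the theorem. ∎
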